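\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ra}{\mathring{a}}
\newcommand{\rmg}{\mathring{m}}
\newcommand{\etal}{\textit{et al.}}

\title{A Short Stability Proof for the Second Order Attitude Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the attitude and angular velocity observer of Ng, van Goor, Mahony and Hamel converges uniformly locally exponentially and almost globally.
The setting is that of the original analysis: positive gains, bounded angular velocity, and exact measurements of the angular acceleration and of two fixed non-collinear directions.
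We write the innovation as the gradient of a quadratic form on the unit quaternions, so that four explicit eigenvalues classify the limiting behaviour.
One differential inequality for the difference of two solutions then gives both the exponential estimate and the fact that the saddle points attract a set of measure zero.
A brief volume calculation covers the repeated eigenvalue that occurs when the two directions are orthogonal.
\end{abstract}

\section{INTRODUCTION}
This paper revisits the stability of the observer of Ng \etal~\cite{Ng19}, which recovers the attitude and angular velocity of a rigid body without a gyroscope.
Their main result \cite[Theorem 4.1]{Ng19} is that the estimate converges uniformly locally exponentially and almost globally.

The original proof uses a Lyapunov function and trace identities to obtain a matrix equation for the limiting attitude error.
The rest is referred to the complementary filter analysis of Mahony \etal~\cite[Theorem 5.1]{Mahony08}.
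That analysis assumes that a certain matrix has distinct eigenvalues, solves the matrix equation on $\SO(3)$, proves the unwanted equilibria unstable by Chetaev's method, and studies the desired equilibrium by a separate linearisation.
Wu and Lee~\cite{Wu15} follow a similar route for an angular velocity observer.
A further step is needed on this route, since an unstable equilibrium can attract a set of positive measure, and the classical stable manifold theorem does not apply directly to a time-varying error system.
Gamagedara \etal~\cite{Gamagedara19} give a direct Lyapunov proof of local exponential stability for the complementary filter.
Grip \etal~\cite{Grip12} and Martin and Sarras~\cite{Martin16} obtain semiglobal and global results for modified observers.
Recently, Bouazza \etal~\cite{Bouazza26} proved almost global convergence of a cascade on the two-sphere by comparing two solutions driven by the same input and applying Fubini's theorem.
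This is the closest precedent we know for our treatment of the saddle points.
The present system is a feedback loop rather than a cascade, so the two solutions do not share an input.

In this paper, we compare two solutions by means of a quadratic form that need not be definite.
For positive gains, bounded angular velocity and exact measurements with two non-collinear directions, the resulting proof has the following features.
\begin{itemize}
    \item One quaternion identity replaces the trace calculations and the matrix equation on $\SO(3)$.
    \item One inequality, $\dot w\le-\gamma|w|$, gives exponential convergence when $w>0$ and the measure zero property when $w<0$. No separate instability proof and no invariant manifold theorem are needed.
    \item One further calculation covers orthogonal directions. These are allowed by the statement in \cite{Ng19}, but violate the distinct eigenvalue assumption of \cite{Mahony08}.
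\end{itemize}

The ingredients have their own history.
The quadratic form on quaternions is that of Davenport's $q$-method (see \cite{Shuster81}), and equilibria are described by eigenvectors in a similar way in \cite{Tayebi12}.
Our function $\calL$ is half the Lyapunov function of \cite{Ng19}, and the twofold use of Barbalat's lemma appears in \cite{Wu15}.
Cross terms like ours are used at the stable equilibrium in \cite{Mahony08,Gamagedara19}.
Indefinite Lyapunov functions, including functions of two solutions, are classical in hyperbolic dynamics \cite{Coppel78,Lewowicz80}.
The volume argument is in the spirit of Rantzer's density criterion \cite{Rantzer01}, which is applied to attitude observers in \cite{Vasconcelos11}.
No result of these works is assumed below.

Section 2 recalls the system and the observer.
Section 3 derives the error system and its two key properties.
Section 4 states and proves the theorem, and Section 5 concludes.

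\section{PROBLEM FORMULATION}
\subsection{Kinematics and Measurements}
For $u,v\in\R^3$ write $u^\times v=u\times v$.
For $t\ge0$, the attitude $R\in\SO(3)$ and angular velocity $\Omega\in\R^3$ satisfy
\[
    \dot R=R\Omega^\times,\qquad \dot\Omega=\theta ,
\]
with $\theta$ locally integrable.
The measurements are $\theta$, $a=R^\top\ra$ and $m=R^\top\rmg$, where $\ra,\rmg$ are constant unit vectors.

\subsection{The Observer}
Fix a reference state $(R_0,\Omega_0)\in\SO(3)\times\R^3$.
The observer of \cite{Ng19} has state $(\hat Q,\hat q)\in\SE(3)$ and kinematics
\begin{equation}\label{eq:observer}
    \dot{\hat Q}=(\Omega_0+\hat q)^\times\hat Q+(\hat Q\hat\pi)^\times\hat Q,\qquad
    \dot{\hat q}=(\hat Q\hat\pi)^\times(\Omega_0+\hat q)+\hat Q\hat\theta .
\end{equation}
Its estimates are $\hat R=R_0\hat Q$ and $\hat\Omega=\hat Q^\top(\Omega_0+\hat q)$, and its inputs are
\[
    \hat\pi=k_1\alpha,\qquad \hat\theta=\theta+k_2\alpha,\qquad
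    \alpha=a\times\hat R^\top\ra+m\times\hat R^\top\rmg .
\]
Put $c=\ra^\top\rmg$. Throughout the paper we assume that
\begin{equation}\label{eq:assumptions}
    k_1,k_2>0,\qquad |c|<1,\qquad \sup_{t\ge0}|\Omega(t)|\le\omega<\infty .
\end{equation}

\begin{remark}
The bound on $\Omega$ is imposed within the proof in \cite{Ng19}, and the other two conditions are implicit there.
If $|c|=1$, then $\hat R=\exp(s\ra^\times)R$, $\hat\Omega=\Omega$ is a solution for every constant $s$, so the theorem cannot hold. \hfill$\Box$
\end{remark}

\section{STRUCTURE OF THE ERROR SYSTEM}
We identify $\R^4=\R\oplus\R^3$ with the quaternions, so that $uv=-u^\top v+u\times v$ for $u,v\in\R^3$.
The Euclidean inner product $\langle p,p'\rangle$ is the real part of $\bar pp'$, and multiplication by a unit quaternion is an isometry.
A unit quaternion $p\in S^3$ represents the rotation $Ev=pv\bar p$, and the equation $\dot E=E\xi^\times$ lifts to $\dot p=\frac12p\xi$.

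\subsection{Error Kinematics}
Define
\[
    Bp=p+\tfrac12(\ra\,p\,\ra+\rmg\,p\,\rmg),\qquad U=\langle p,Bp\rangle,\qquad g=Bp-Up .
\]
For $u,v\in\R^3$ with $|v|=1$ one has $vv=-1$ and $vuv=u-2(v^\top u)v$.
Thus $B$ is the symmetric matrix $\operatorname{diag}(0,\,2I_3-\ra\ra^\top-\rmg\rmg^\top)$.
Its eigenvectors $1$, $\ra+\rmg$, $\ra-\rmg$, $\ra\times\rmg$ have the eigenvalues
\begin{equation}\label{eq:spectrum}
    (\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(0,\ 1-c,\ 1+c,\ 2).
\end{equation}
These are simple, except that $\lambda_1=\lambda_2=1$ when $c=0$.
Let $p_0,\dots,p_3$ be the coordinates of $p$ in the corresponding orthonormal basis.

\begin{lemma}\label{lem:error}
Let $p(t)\in S^3$ be a continuous lift of $E=\hat RR^\top$, and let $b=\frac12(\hat\Omega-\Omega)$.
Then $\bar pg\in\R^3$ and
\begin{equation}\label{eq:error}
    \dot p=p\,(Rb)-k_1g,\qquad \dot b=-k_2R^\top(\bar pg).
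\end{equation}
\end{lemma}

\begin{proof}
Substituting $\Omega_0+\hat q=\hat Q\hat\Omega$ in \eqref{eq:observer} gives
$\dot{\hat Q}=\hat Q(\hat\Omega+\hat\pi)^\times$ and $\dot{\hat q}=\hat Q(\hat\pi\times\hat\Omega+\hat\theta)$.
Differentiating the same relation gives $\dot{\hat q}=\hat Q(\hat\pi\times\hat\Omega+\dot{\hat\Omega})$, so $\dot{\hat\Omega}=\hat\theta$.
Hence $\dot E=E\,(2Rb+k_1R\alpha)^\times$, and
\[
    \dot p=p\,(Rb)+\tfrac12k_1\,p\,(R\alpha),\qquad \dot b=\tfrac12k_2\alpha .
\]
With sums over $v\in\{\ra,\rmg\}$, we have $R\alpha=\sum v\times E^\top v$ and $\bar p\,(Bp)=1+\frac12\sum(E^\top v)\,v$.
The latter quaternion has real part $U$ and vector part $-\frac12R\alpha$.
Therefore $\bar pg=-\frac12R\alpha$, which gives \eqref{eq:error}.
\end{proof}

\subsection{Limits of Solutions}
We use Barbalat's lemma \cite[Lemma 8.2]{Khalil02}: if $f(t)$ has a finite limit as $t\to\infty$ and $\dot f$ is uniformly continuous, then $\dot f\to0$.

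\begin{lemma}\label{lem:limit}
Every solution of \eqref{eq:error} exists for all future time.
Along it, $\calL=U+|b|^2/k_2$ is non-increasing, $|g|^2$ is integrable, and $U$ tends to an eigenvalue $\lambda$ of $B$.
If $\lambda$ is simple, then $(p,b)\to(e,0)$ for a unit eigenvector $e$ belonging to $\lambda$.
\end{lemma}

\begin{proof}
Since $\dot p\perp p$, we have $\dot U=2\langle g,\dot p\rangle$, and so
\[
    \dot\calL=2\langle g,p\,(Rb)\rangle-2k_1|g|^2-2\langle\bar pg,Rb\rangle=-2k_1|g|^2 .
\]
As $\calL\ge0$ has compact sublevel sets, the solution is bounded and exists for all future time, $\calL$ converges, and $|g|^2$ is integrable.
The triple $(p,b,R)$ is bounded with bounded derivative.
Both $\dot\calL$ and $\dot p$ are polynomials in this triple, so they are uniformly continuous.
Barbalat's lemma applied to $\calL$ gives
\[
    |g|^2=\sum_i(\lambda_i-U)^2p_i^2\to0 .
\]
Since $\sum_ip_i^2=1$ and $U$ is continuous in $t$, it follows that $U$ tends to one eigenvalue $\lambda$, and that $p_i\to0$ whenever $\lambda_i\ne\lambda$.
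If $\lambda$ is simple, the continuous curve $p$ therefore tends to one of the two unit eigenvectors belonging to $\lambda$.
Barbalat's lemma applied to $p$ then gives $|b|=|\dot p+k_1g|\to0$.
\end{proof}

\subsection{Comparison of Two Solutions}
Let $e$ be a unit eigenvector belonging to a simple eigenvalue $\lambda$.
Near the equilibrium $(e,0)$ we use the coordinates $z=(x,b)\in\R^6$ given by $p=e\,(\sqrt{1-|x|^2}+x)$.
The map $x\mapsto ex$ is an isometry from $\R^3$ onto $e^\perp$, so
\[
    (B-\lambda I_4)(ex)=e\,(Hx)
\]
defines a symmetric $3\times3$ matrix $H$.
Its eigenvalues are the three numbers $\lambda_i-\lambda$ with $\lambda_i\ne\lambda$.
In particular, $H$ is invertible.
Define the quadratic form
\[
    W_t(z)=x^\top Hx+|b|^2/k_2-\varepsilon\,x^\top R(t)\,b .
\]

\begin{lemma}\label{lem:compare}
For every sufficiently small $\varepsilon>0$ there are $\gamma>0$ and $r\in(0,\frac12]$ with the following property.
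While two solutions $z,z'$ of \eqref{eq:error} lie in the ball $D=\{|z|\le r\}$, the function $w(t)=W_t(z(t)-z'(t))$ satisfies
\begin{equation}\label{eq:key}
    \dot w\le-\gamma|w| .
\end{equation}
The choices of $\varepsilon$, $\gamma$ and $r$ depend on the true trajectory only through the bound $\omega$.
\end{lemma}

\begin{proof}
In these coordinates $U=\lambda+x^\top Hx$ and $g=e\,(Hx)-(x^\top Hx)\,p$, and $x$ is the vector part of $\bar ep$.
The linear part of \eqref{eq:error} at $z=0$ is therefore
\begin{equation}\label{eq:linear}
    \dot x=Rb-k_1Hx,\qquad \dot b=-k_2R^\top Hx .
\end{equation}
Along \eqref{eq:linear},
\[
    \frac{\mathrm d}{\mathrm dt}W_t(z)=-2k_1|Hx|^2-\varepsilon|b|^2+\varepsilon\,x^\top\big(k_1HRb-R\Omega^\times b+k_2Hx\big).
\]
The last term is at most $\frac\varepsilon2|b|^2+\varepsilon K|x|^2$, where $K=\frac12(k_1\|H\|+\omega)^2+k_2\|H\|$ and $\|\cdot\|$ is the spectral norm.
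Since $H$ is invertible, the whole expression is at most $-\frac\varepsilon2|z|^2$ for small $\varepsilon$.
Fix such an $\varepsilon$.

The terms omitted from \eqref{eq:linear} are smooth in $(z,R)$, and they vanish at $z=0$ together with their first derivatives in $z$.
As $\SO(3)$ is compact, their Lipschitz constant on $D$ is $O(r)$, uniformly in $R$.
Hence $\delta=z-z'$ satisfies \eqref{eq:linear} up to an error $O(r)|\delta|$, and
\[
    \dot w\le\big(-\tfrac\varepsilon2+O(r)\big)|\delta|^2\le-\tfrac\varepsilon4|\delta|^2
\]
for small $r$.
Since $|w|\le(\|H\|+1/k_2+\varepsilon)|\delta|^2$, this proves \eqref{eq:key}.
\end{proof}

\section{OBSERVER STABILITY}
We measure the estimation error by $d=(\|\hat R-R\|^2+|\hat\Omega-\Omega|^2)^{1/2}$.

\begin{theorem}[Theorem 4.1 of \cite{Ng19}]\label{th:main}
Consider the observer \eqref{eq:observer} with any reference state $(R_0,\Omega_0)$.
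Assume \eqref{eq:assumptions}, that is, positive gains, non-collinear directions and $|\Omega|\le\omega$.
\begin{enumerate}
    \item[(i)] There are $\rho,C,\sigma>0$, depending only on $k_1,k_2,\ra,\rmg,\omega$, such that for every $t_0\ge0$, if $d(t_0)<\rho$ then
    \[
        d(t)\le C\exp(-\sigma(t-t_0))\,d(t_0)\qquad\text{for all }t\ge t_0 .
    \]
    \item[(ii)] For each true trajectory and each $t_0\ge0$, one has $d(t)\to0$ for all initial states $(\hat Q(t_0),\hat q(t_0))$ outside a closed subset of $\SE(3)$ of measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $e=1$ and $\lambda=0$, and choose the sign of the lift so that $p(t_0)$ is near $1$.
If $E$ is a rotation through the angle $\vartheta$, then $\|\hat R-R\|=2|\sin(\vartheta/2)|=2|x|$, so $d=2|z|$.
Here $H$ is positive definite.
For small $\varepsilon$ we thus have $\kappa_1|z|^2\le W_t(z)\le\kappa_2|z|^2$, with $\kappa_1,\kappa_2>0$ independent of $R(t)$.
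Put $C=\sqrt{\kappa_2/\kappa_1}$.
Inequality \eqref{eq:key} with $z'\equiv0$ gives
\[
    |z(t)|\le C\exp(-\gamma(t-t_0)/2)\,|z(t_0)|
\]
for as long as $z$ remains in $D$.
If $|z(t_0)|<r/C$, this bound prevents $z$ from reaching the boundary of $D$, and (i) follows.

\medskip
(ii) The set of initial states with $d\to0$ is open, by (i) and continuous dependence on initial conditions.
The map $(p,b)\mapsto(\hat Q,\hat q)$ at time $t_0$ is a smooth double covering, so we may show that the complement has measure zero by working on $S^3\times\R^3$.
Let $\Phi_t$ be the solution map of \eqref{eq:error} from time $t_0$ to time $t$.
It is a diffeomorphism onto its image.
By Lemma~\ref{lem:limit}, $U$ tends to an eigenvalue $\lambda$, and $d\to0$ if $\lambda=0$.
It remains to show that each $\lambda>0$ is the limit only for a null set of initial states.

\medskip
\emph{A simple eigenvalue $\lambda>0$.}
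Let $e$ be either unit eigenvector belonging to $\lambda$, and take $D$ from Lemma~\ref{lem:compare}.
The matrix $H$ has the eigenvalue $\lambda_0-\lambda=-\lambda$, with a unit eigenvector $u$.
For an integer $n\ge t_0$, let $D_n$ be the closed set of states at time $n$ whose solutions lie in $D$ for all $t\ge n$.

Suppose that two points of $D_n$ differ by $(su,0)$ with $s\ne0$.
Then $w(n)=-\lambda s^2<0$, and \eqref{eq:key} forces $w\to-\infty$.
This is impossible because $D$ is bounded.
Thus every line parallel to $(u,0)$ meets $D_n$ at most once, and $D_n$ is null by Fubini's theorem.
Every solution that tends to $(e,0)$ starts in the null set $\bigcup_n\Phi_n^{-1}(D_n)$.
By Lemma~\ref{lem:limit}, this settles every simple $\lambda>0$, and completes the proof when $c\ne0$.

\medskip
\emph{The double eigenvalue $\lambda=1$, when $c=0$.}
We first compute the divergence of \eqref{eq:error}.
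The linear field $p\mapsto p\,(Rb)$ is skew-symmetric and $\dot b$ does not depend on $b$, so only $-k_1g$ contributes.
For an orthonormal basis $\xi_1,\xi_2,\xi_3$ of $p^\perp$,
\[
    \operatorname{div}_{S^3}g=\sum_j\big(\langle\xi_j,B\xi_j\rangle-U\big)=\operatorname{tr}B-4U=4(1-U).
\]
By Liouville's formula, the Jacobian determinant of $\Phi_t$ is
\[
    J_t=\exp\Big(-4k_1\int_{t_0}^t(1-U)\,\mathrm d\tau\Big).
\]
The eigenvalues $0,1,1,2$ satisfy $\lambda_i^2\ge\lambda_i$, so $|g|^2=|Bp|^2-U^2\ge U(1-U)$.
Hence $1-U\le2|g|^2$ whenever $U\ge\frac12$.
Since $|g|^2$ is integrable, $J=\inf_{t\ge t_0}J_t$ is positive at every initial state for which $U\to1$.

Fix an integer $\ell$, and let $Z$ be the Borel set of initial states with $\calL\le\ell$ and $U\to1$.
For each $\eta>0$, every solution from $Z$ eventually stays in the compact set $V_\eta=\{\calL\le\ell,\ |U-1|\le\eta\}$.
Fatou's lemma and a change of variables give
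\[
    \int_ZJ\le\liminf_{n\to\infty}\int_Z(\mathbf 1_{V_\eta}\circ\Phi_n)\,J_n\le\operatorname{vol}V_\eta .
\]
The right side tends to zero with $\eta$, because $U-1=p_3^2-p_0^2$ vanishes only on a null subset of $S^3$.
As $J>0$ on $Z$, the set $Z$ is null.
Taking the union over $\ell$ completes the proof.
\end{proof}

\begin{remark}
The last case cannot be settled by examining equilibria alone.
Let $c=0$ and $R\equiv I_3$.
For every constant $\beta$, the curve $p=\ra\cos\beta t-\rmg\sin\beta t$, $b=\beta\,\ra\times\rmg$ solves \eqref{eq:error} with $g\equiv0$.
For $\beta\ne0$ the innovation vanishes identically, yet the attitude error keeps rotating and the angular velocity error does not decay. \hfill$\Box$
\end{remark}

\section{CONCLUSIONS}
The convergence theorem for the second order attitude observer was proved directly from the observer equations, for all positive gains, all bounded angular velocities and every pair of non-collinear directions, with exact measurements.
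The limiting behaviour is read from the four eigenvalues \eqref{eq:spectrum}, and the single inequality \eqref{eq:key} treats the desired equilibrium and the saddle points together.
Orthogonal directions need only Liouville's formula in addition.

The same error system describes the complementary filter of \cite{Mahony08} with two equally weighted directions and a constant gyroscope bias, with $2b$ as the bias error.
Natural next steps are to treat several weighted directions, and reference directions that vary in time.

\end{document}
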